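# The Cost of Preserving Convexity with Isotone and Convex Approximation Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Batista (2021) shows that fitted value function iteration for maximization problems with recursive preferences is stable when the approximation operator is isotone, convex, and satisfies a boundary condition. This paper determines how accurate such an operator, linear or not, can be if it must also preserve convexity in $d\ge2$ state variables. We consider convex functions with bounded $C^2$ norm and Hessian condition number at most $\kappa\le\infty$, and require accuracy and convexity on a cube interior to the sampled region. Up to constants, the least number of function evaluations that gives error $\varepsilon$ is $\varepsilon^{-d/2}K^{(d-1)/2+o(1)}$, where $K=\min\{\kappa,1/\varepsilon\}$. The lower bound allows adaptive sampling, and a smoothed maximum of averagers attains it in every dimension. For $\kappa=\infty$, the best order of accuracy is therefore $2d/(2d-1)$, and on uniform grids it is 1.

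## 1 Introduction

Value functions in economics often have a known shape. They are concave in standard growth and savings problems. They are convex when the state is a belief (Smallwood and Sondik 1973) and in many option problems (Yee 2018). Judd and Solnick (1994) and Cai and Judd (2013) recommend approximation methods that retain such shapes.

Recursive preferences place a second demand on the method, because their Bellman operators need not be contractions. Ren and Stachurski (2020) obtain stability from isotonicity and convexity instead. Batista (2021, Theorem 3) shows that stability survives approximation in maximization problems when the approximation operator $A$ has the same two properties. Convexity here refers to the map $f\mapsto Af$. It is distinct from *preservation* of convexity, which concerns the map $x\mapsto Af(x)$.

With one state variable, the variation diminishing spline recommended by Batista meets both demands and is second-order accurate. This paper asks what is possible with several. All of Batista's stable examples are linear, but his theorem also admits nonlinear operators, and we determine the limit of the entire class.

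Let $\kappa$ bound the condition number of the Hessian, and let $K=\min\{\kappa,1/\varepsilon\}$. Table 1 gives the number of evaluations needed for error $\varepsilon$ on an interior cube, for functions of bounded $C^2$ norm.

**Table 1: Evaluations needed by isotone and convex operators**

| Shape preserved | Nodes | Evaluations | Order if $\kappa=\infty$ |
|---|---|---|---|
| Convexity | arbitrary, even adaptive | $\varepsilon^{-d/2}K^{(d-1)/2+o(1)}$ | $2d/(2d-1)$ |
| Convexity | uniform grid | $\varepsilon^{-d/2}K^{d/2}$ | 1 |
| Concavity | uniform grid | $\varepsilon^{-d/2}$ | 2 |

Order $r$ means error $m^{-r/d+o(1)}$ with $m$ evaluations. The first row is our main result. The last row is the familiar concave envelope and is included for contrast. A linear operator preserves concavity exactly when it preserves convexity, so our lower bounds also cover averagers applied to concave problems. The minimization case follows by replacing $A$ with $f\mapsto-A(-f)$.

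The main difficulty is that a nonlinear operator can use different nodes for every test function. We show that a suitable perturbation of the test function nearly freezes this choice in a moving coordinate frame. We then move the frame at random on a sequence of shrinking scales.

Several earlier works are close to ours. Gordon (1995) introduces averagers. Fukushima and Waki (2013) use polyhedral envelopes for concave programs. Yee (2018) proves convergence for contracting programs under the assumption that a linear convexity-preserving scheme is available. Particular multivariate schemes are known to have trouble with convexity: see Sauer (1991) for Bernstein polynomials and Choné and Le Meur (2001) for fixed triangulations. Mirebeau (2016) overcomes the latter problem with adaptive anisotropic stencils, and Bonito et al. (2026) study the recovery of convex functions from samples. We know of no published bound beyond the usual $\varepsilon^{-d/2}$ that applies to the class considered here.

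Our proofs borrow three ideas: horizontal convexity on the Heisenberg group (Danielli, Garofalo, and Nhieu 2003), smooth variational principles (Borwein and Preiss 1987), and the computation of a smallest eigenvalue by a search over directions (Oberman 2008).

Section 2 gives definitions. Section 3 proves the lower bounds, and section 4 constructs the operators that attain them. Section 5 applies the results to dynamic programs, and section 6 concludes.

## 2 Preliminaries

Fix $d\ge2$, $X=[-2,2]^d$ and $Y=[-1,1]^d$. Functions are sampled on $X$, and approximations are used on $Y$. Let $\mathcal C$ be the continuous functions from $X$ to $[-1,1]$. Let $\|f\|_{C^2}$ be the largest of the suprema of $|f|$, $|\nabla f|$ and $\|D^2f\|$. We write $a\lesssim b$ for $a\le Cb$, where $C$ depends only on $d$ unless stated otherwise. Throughout, $\varepsilon$ is smaller than a constant that depends on $d$.

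**Definition** (Admissibility). $A:\mathcal C\to\mathcal C$ is *admissible* if

1. $f\le g$ implies $Af\le Ag$;
2. $A(\theta f+(1-\theta)g)\le\theta Af+(1-\theta)Ag$ for $\theta\in[0,1]$;
3. $\max f<1$ implies $\max Af<1$.

These are the hypotheses of Batista (2021, Theorem 3) in the maximization case, with order bounds $\pm1$.

**Definition** (Evaluations). $A$ *uses $m$ evaluations* if every $f\in\mathcal C$ has a set $S(f)\subset X$ of at most $m$ nodes such that $Ag=Af$ whenever $g=f$ on $S(f)$.

This covers every deterministic rule that chooses $m$ nodes one after another.

For $1\le\kappa<\infty$, let $\mathcal K_\kappa$ be the convex $C^2$ functions in $\mathcal C$ that satisfy
$$\lambda_{\max}(D^2f)\le\kappa\,\lambda_{\min}(D^2f)\quad\text{everywhere}.\tag{1}$$
Let $\mathcal K_\infty$ be all convex functions in $\mathcal C$, so that (1) is void when $\kappa=\infty$.

**Definition** (Scheme). An admissible $A$ is an *$(\varepsilon,\kappa)$-scheme* if, for every $f\in\mathcal K_\kappa$ with $\|f\|_{C^2}\le1/2$, the function $Af$ is convex on $Y$ and $|Af-f|\le\varepsilon$ on $Y$.

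We use the following inequality for the $\ell^L$ norm with $L\ge2$ (Ball, Carlen, and Lieb 1994):
$$\|u+u'\|_L^2+\|u-u'\|_L^2\le2\|u\|_L^2+2(L-1)\|u'\|_L^2.$$
Since $J=\|\cdot\|_L^2$ is convex and differentiable, it implies
$$J(u+u')\le J(u)+\nabla J(u)\cdot u'+2L\|u'\|_L^2.\tag{2}$$

## 3 Lower Bounds

**Theorem 1.** *For every $\alpha>0$ there is $c=c(d,\alpha)>0$ such that, if an $(\varepsilon,\kappa)$-scheme uses $m$ evaluations, then*
$$m\ge c\,\varepsilon^{-d/2}K^{(d-1)/2-\alpha},\qquad K=\min\{\kappa,1/\varepsilon\}.$$

The bound also applies, a fortiori, if accuracy and convexity are required on all of $X$. We prepare the proof with three lemmas. Fix a scheme $A$ and let $S=S(0)$.

### 3.1 Active measures

Given a cube $x_0+\rho Y\subset Y$, we change variables by identifying $F$ with
$$f(x)=M^{-1}\rho^2F\big((x-x_0)/\rho\big).$$
We keep the names $A$, $X$ and $S$ for the transported objects. The small cube becomes $Y$.

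Call $F$ *tame* if it is $C^2$ and convex, satisfies (1), and $|F(0)|$, $|\nabla F(0)|$ and $\|D^2F\|$ are at most $C_0$. The constant $C_0(d)$ is chosen large enough to cover the test functions of section 3.2. Fix $M=M(d)\ge24$ so large that, for tame $F$ and $x\in Y$, the functions $F$, $F\pm1$ and $F+|\cdot-x|^2$ correspond to functions with $\|f\|_{C^2}\le1/2$. On these functions, the error of $A$ on $Y$ is at most
$$\delta^2:=M\varepsilon/\rho^2.$$

The functional $F\mapsto AF(x)$ is convex and bounded, and tame functions are interior to its domain. It therefore has a subgradient at each tame $F$, that is, a measure $\mu$ on $X$ with
$$\mu(g)\le A(F+g)(x)-AF(x)\tag{3}$$
whenever $F+g$ is in the domain. We call $\mu$ an *active measure* at $(F,x)$. It is nonnegative because $A$ is isotone.

**Lemma 1.** *Let $\delta\le1/2$, let $F$ be tame, and let $x\in Y$. Every active measure at $(F,x)$ satisfies*
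$$|\mu(X)-1|\le2\delta^2,\qquad\int|y-x|^2\,d\mu(y)\le2\delta^2,\qquad\mu(X\setminus S)\lesssim\delta.$$
*Moreover, $|AF(x)-AF'(x)|\le2\sup|F-F'|$ for tame $F,F'$.*

*Proof.* For the first two bounds, take $g=\pm1$ and $g=|\cdot-x|^2$ in (3). These bounds imply $|\mu(F)-F(x)|\lesssim\delta$.

Let $\chi:X\to[0,1]$ be continuous and vanish on $S$. Then $A\chi=A0$, so (3) with $g=\chi-F$ gives
$$\mu(\chi)\le\mu(F)+A0(x)-AF(x)\lesssim\delta.$$
Taking the supremum over $\chi$ gives the third bound. The last claim follows from (3), applied at $F$ and at $F'$. □

Taking $\rho=1$ and $F=0$ shows that, in the original variables,
$$\text{every point of }Y\text{ is within }O(\sqrt\varepsilon)\text{ of }S.\tag{4}$$
Hence $m\gtrsim\varepsilon^{-d/2}$, which proves theorem 1 when $K$ is bounded.

From now on, $K$ is large and $\rho=\sqrt{\varepsilon K}\le1$. Thus $\delta^2=M/K$ is small.

### 3.2 Test functions

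Write $y=(y_1,y')\in\mathbb R\times\mathbb R^{d-1}$. A *frame* is a triple $P=(t,w,p)$ consisting of a point $x(P)=(t,w)\in Y$ and a slope $p\in\mathbb R^{d-1}$ with $|p|\le1$. The offset of $y$ from the line through $x(P)$ with this slope is
$$z_P(y)=y'-w-(y_1-t)p.$$
Let $q(z)=|z|^2$. A *profile* is a smooth $G:\mathbb R^{d-1}\to\mathbb R$ with $\|G-q\|_{C^2}\le1$. Define
$$F_{P,G}(y)=G(z_P(y))+\delta^2y_1^2,\qquad\Psi(P,G)=AF_{P,G}(x(P)).$$
The shear $y\mapsto(y_1,y'-y_1p)$ has singular values in $[1/2,2]$. The eigenvalues of $D^2F_{P,G}$ therefore lie in $[\delta^2/2,12]$. Since $24/\delta^2\le K\le\kappa$, the function $F_{P,G}$ is tame.

We multiply triples by the associative Heisenberg rule
$$(t,w,p)(\tau,\omega,\theta)=(t+\tau,\;w+\omega+\tau p,\;p+\theta).$$
For $\xi=(\tau,\omega,\theta)$, direct substitution gives
$$z_{P\xi}(y)=z_P(y)-\omega-(y_1-t-\tau)\theta.\tag{5}$$
A *move* $\eta$ is either a slide $(\tau,0,0)$ or a turn $(0,0,\theta)$. We write $\eta^s$ for the scalar multiple $s\eta$.

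**Lemma 2.** *For every move $\eta$ and profile $G$, the function $s\mapsto\Psi(P\eta^s,G)$ is convex on the interval where $P\eta^s$ is a frame.*

*Proof.* Along a slide, the test function is fixed by (5), and the evaluation point travels on a line. The claim follows because $AF_{P,G}$ is convex on $Y$.

Along a turn, the evaluation point is fixed. By (5) and the convexity of $G$, the test function is pointwise convex in $s$. The claim follows because $A$ is isotone and convex. □

Fix a smooth probability density supported in $[1,2]\times B\times B$, where $B$ is the unit ball of $\mathbb R^{d-1}$. A *step of scale $r$* is a draw from this density, with its three components multiplied by $r$, $r^2$ and $r$. Every such step is a product of three moves of size at most $2r$:
$$(\tau,\omega,\theta)=(0,0,\omega/\tau)\,(\tau,0,0)\,(0,0,\theta-\omega/\tau).\tag{6}$$

**Lemma 3.** *Let $\xi$ be a step of scale $r$, and let $\Phi$ be a Borel function of triples with $|\Phi|\le b$. Fix a triple $P$, a move $\eta$ with $|\eta|\le r$, and a triple $\zeta$ whose first and last components have size at most $r$. Then*
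$$\big|\mathbb E\big[\Phi(P\xi\zeta\eta)+\Phi(P\xi\zeta\eta^{-1})-2\Phi(P\xi\zeta)\big]\big|\lesssim b\,|\eta|^2/r^2.$$

*Proof.* Write $\eta=(\tau_\eta,0,\theta_\eta)$. Then $\zeta\eta^s=(s\tilde\eta)\zeta$, where
$$\tilde\eta=(\tau_\eta,\tilde\omega,\theta_\eta),\qquad\tilde\omega=\tau_\eta\theta_\zeta-\tau_\zeta\theta_\eta.$$
Right multiplication by $s\tilde\eta$ is the map
$$\xi\mapsto\xi+s(\tau_\eta,\;\tilde\omega+\tau_\eta\theta_\xi,\;\theta_\eta).$$
It preserves volume. Since $\tau_\eta\theta_\eta=0$, its inverse is obtained by changing the sign of $s$.

In the coordinates $(\tau/r,\omega/r^2,\theta/r)$, the displacement is linear in $s$ and is $O(|\eta|/r)$ on bounded sets for $|s|\le1$. By Taylor's theorem, the second difference of the three densities at $s=-1,0,1$ has $L^1$ norm $O(|\eta|^2/r^2)$. □

### 3.3 Proof of theorem 1

Choose $x_0$ by the pigeonhole principle so that the number $n$ of points of $S$ in the rescaled cube $Y$ satisfies $n\lesssim m\rho^d$. Fix an integer $j\ge2$. In this proof, constants may depend on $j$, and $o(1)$ refers to $\delta\to0$.

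*Step 1: A random sequence of frames.*

Set $L=\log(1/\delta)$, $N=L^3$, $r_0=1/10$ and
$$s_i=r_{i+1}^2=N^{i+1}\delta r_i,\qquad b_i=c_0s_i^2\qquad(0\le i\le j),$$
where $c_0(d,j)>0$ is small. Then
$$r_i=\delta^{1-2^{-i}}L^{O(1)}.$$
In particular, $r_{i+1}/r_i$, $b_{i+1}/b_i$ and $\delta/r_j$ tend to zero faster than every power of $1/N$.

Let $\xi_0,\dots,\xi_{j-1}$ be independent steps of scales $r_0,\dots,r_{j-1}$. Put $P_0=(0,0,0)$ and $P_{i+1}=P_i\xi_i$, and let $t_i$ be the first component of $P_i$. All triples at which we evaluate $\Psi$ are within $o(1)$ of $P_1$, so they are frames.

*Step 2: Choice of the profiles.*

Fix a smooth $\psi\ge0$, supported in $[-1,1]^{d-1}$, whose integer translates sum to one. For $1\le i\le j$, let
$$\psi^i_\nu(z)=\psi(z/s_i-\nu),\qquad g^i_u=\sum_\nu u_\nu\psi^i_\nu,$$
where $\nu$ ranges over the integer vectors with $\|\nu\|_\infty\le1/s_i$. There are at most $\delta^{-C}$ indices, so $\|u\|_\infty\le\|u\|_L\lesssim\|u\|_\infty$. If $c_0$ is small, then $q+\sum_ib_ig^i_{u_i}$ is a profile whenever all $\|u_i\|_\infty\le1$.

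Start from $G_0=q$. Given $G_{i-1}$, define
$$\Phi_i(P,u)=\Psi(P,G_{i-1}+b_ig^i_u)-\Psi(P,G_{i-1}),\qquad\|u\|_\infty\le1.$$
Let $u_i$ maximize $\Phi_i(P_i,u)-4b_iJ(u)$, and put $G_i=G_{i-1}+b_ig^i_{u_i}$. Lemma 1 gives $|\Phi_i(P,u)|\le2b_i\|u\|_\infty$. Comparison with $u=0$ then gives $\|u_i\|_\infty\le1/2$.

Let $\mu_i$ be an active measure at $(F_{P_i,G_i},x(P_i))$. The correspondences that define $u_i$ and $\mu_i$ have closed graphs and take values in compact metrizable sets, using the weak* topology for measures. We may therefore select $u_i$ and $\mu_i$ as Borel functions of $\xi_0,\dots,\xi_{i-1}$.

*Step 3: The response to perturbations changes little in one step.*

For $1\le i<j$, let
$$\Delta_i=\sup_{\|u\|_\infty\le1}|\Phi_i(P_{i+1},u)-\Phi_i(P_i,u)|.$$
We claim that
$$\mathbb E\Delta_i\lesssim b_i/N.\tag{7}$$

Factor $\xi_i$ as in (6). Let $\eta$ be one of the three moves, and let $P'$ be the frame from which it starts. The function $\varphi(s)=\Psi(P'\eta^s,G_{i-1})$ is convex by lemma 2. Put
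$$D=\varphi(N)+\varphi(-N)-2\varphi(0).$$
If $\ell$ is a supporting line of $\varphi$ at zero, then $0\le\varphi-\ell\le D$ on $[-N,N]$. For each $u$, the function $\varphi(s)-\ell(s)+\Phi_i(P'\eta^s,u)$ is also convex, and its absolute value is at most $D+2b_i$.

A convex function bounded in absolute value by $R$ on $[-N,N]$ changes by at most $2R/N$ between 0 and 1. Applying this to both functions gives
$$\sup_u|\Phi_i(P'\eta,u)-\Phi_i(P',u)|\le4(D+b_i)/N.\tag{8}$$

To bound $\mathbb ED$, write
$$\Psi(\cdot,G_{i-1})=\Psi(\cdot,q)+\sum_{l=1}^{i-1}\Phi_l(\cdot,u_l),$$
and count $\Psi(\cdot,q)$ as the term $l=0$. Since $|\Psi(\cdot,q)|\le2\delta^2\le2b_0$, term $l$ is bounded by $2b_l$ for every $l$. As a function on frames, it is determined by $\xi_0,\dots,\xi_{l-1}$. Extend it by zero to other triples.

We have $P'=P_l\xi_l\zeta$, where $\zeta$ and $\eta$ depend only on $\xi_{l+1},\dots,\xi_i$. Condition on all steps except $\xi_l$, and apply lemma 3 to term $l$ with the move $\eta^N$. Summing over $l$ yields
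$$\mathbb ED\lesssim N^2r_i^2\sum_{l<i}\frac{b_l}{r_l^2}=c_0N^2r_i^2\delta^2\sum_{l<i}N^{2l+2}\lesssim b_i.$$
Adding (8) over the three moves proves (7).

*Step 4: Consecutive active measures nearly agree in their own frames.*

For $1\le i<j$, define the vectors
$$\pi_\nu=\mu_i(\psi^i_\nu\circ z_{P_i}),\qquad\pi'_\nu=\mu_{i+1}(\psi^i_\nu\circ z_{P_{i+1}}).$$
Let $\|u'\|_\infty\le1/2$. By (3) and the choice of $u_i$,
$$b_i\,\pi\cdot u'\le\Phi_i(P_i,u_i+u')-\Phi_i(P_i,u_i)\le4b_i\big(J(u_i+u')-J(u_i)\big).$$
Hence $\pi=4\nabla J(u_i)$.

Next apply (3) to $\mu_{i+1}$. Removing the term $b_{i+1}g^{i+1}_{u_{i+1}}$ from a profile changes $\Psi$ by at most $2b_{i+1}$. Using (2), we obtain
$$\begin{aligned}b_i\,\pi'\cdot u'&\le\Phi_i(P_{i+1},u_i+u')-\Phi_i(P_{i+1},u_i)+4b_{i+1}\\&\le b_i\,\pi\cdot u'+CLb_i\|u'\|_\infty^2+2\Delta_i+4b_{i+1}.\end{aligned}$$
Take $u'=N^{-1/2}\operatorname{sign}(\pi'-\pi)$. By (7),
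$$\mathbb E\|\pi'-\pi\|_1\lesssim LN^{-1/2}+N^{1/2}b_{i+1}/b_i=o(1).\tag{9}$$

*Step 5: A coupling.*

Normalize each $\mu_i$ to have mass one. By lemma 1, this does not affect (9). Also by lemma 1, with probability $1-o(1)$ a draw from $\mu_i$ lies in $S$ and within $N\delta$ of $x(P_i)$. Its offset $z$ then satisfies $|z|\le2N\delta$, so that $\sum_\nu\psi^l_\nu(z)=1$ for every $l$.

Give a point with offset $z$ the label $\nu$ with probability $\psi^i_\nu(z)$. Couple $\mu_i$ and $\mu_{i+1}$ by maximally coupling their labels. Points with equal labels have offsets within $O(s_i)$ of each other. This coupling depends only on $\xi_0,\dots,\xi_i$.

Draw $R_1$ from $\mu_1$, and successively draw $R_{i+1}$ given $R_i$ from these couplings. Then $\xi_i$ is independent of
$$\mathcal F_i=\sigma(\xi_0,\dots,\xi_{i-1},R_1,\dots,R_i).$$
Set $Z_0=0$ and $Z_i=z_{P_i}(R_i)$. By (9), and since $s_0=N\delta/10$, with probability $1-o(1)$ we have
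$$R_j\in S\cap Y,\qquad|R_j-x(P_j)|\le r_j,\qquad|Z_{i+1}-Z_i|\lesssim s_i\quad(0\le i<j).\tag{10}$$

*Step 6: Counting the nodes.*

Suppose that (10) holds, and let $y=R_j$. Then $|y_1-t_l|\lesssim r_l$ for $1\le l\le j$. By (5),
$$|z_{P_{l+1}}(y)-z_{P_l}(y)|\lesssim r_l^2\qquad(1\le l<j).$$
Summing over $l>i$ gives $|z_{P_{i+1}}(y)-Z_j|\lesssim s_i$, and (10) gives $|Z_j-Z_i|\lesssim s_i$. Thus, for every $0\le i<j$,
$$|y_1-t_{i+1}|\le Cr_{i+1},\qquad|z_{P_{i+1}}(y)-Z_i|\le Cr_{i+1}^2.\tag{11}$$

Now fix a node $y$, and let $E_i(y)\in\mathcal F_{i+1}$ be the event (11). Condition on $\mathcal F_i$ and write $\xi_i=(\tau,\omega,\theta)$. The first inequality confines $\tau$ to an interval of length $O(r_{i+1})$. Given $\tau$ and $\theta$, the second confines $\omega$ to a ball of radius $O(r_{i+1}^2)$, by (5). Therefore
$$\mathbb P(E_i(y)\mid\mathcal F_i)\lesssim(r_{i+1}/r_i)^{1+2(d-1)}.$$
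Multiplying over $i$ and summing over the $n$ nodes in $Y$ gives $1\lesssim n\,r_j^{2d-1}$. Hence
$$m\gtrsim\rho^{-d}n\gtrsim(\varepsilon K)^{-d/2}K^{(d-1/2)(1-2^{-j})}(\log K)^{-C}.$$
Choosing $j$ large in terms of $\alpha$ completes the proof. □

### 3.4 Uniform grids

On a uniform grid, a single oscillating profile gives a stronger bound.

**Theorem 2.** *If the nodes of an $(\varepsilon,\kappa)$-scheme lie in $h\mathbb Z^d$, then $h\lesssim\sqrt{\varepsilon/K}$.*

*Proof.* For bounded $K$, use (4). Otherwise, rescale with $x_0=0$ and $\rho=\sqrt{\varepsilon K}$. The new mesh $\bar h=h/\rho$ satisfies $\bar h\lesssim\delta$ by (4). We must show that $\bar h\lesssim\delta^2$.

Let $\tau=N\delta$, where $N$ is now a large constant. Set
$$p=\Big(\frac{\bar h}{2\tau},0,\dots,0\Big),\qquad P(t)=(t,tp,p),\qquad G(z)=q(z)+b\cos\frac{2\pi z_1}{\bar h},\qquad b=\frac{\bar h^2}{4\pi^2}.$$
At every node $y$ we have $F_{P(t),G}(y)-F_{P(t),q}(y)=b\cos(\pi y_1/\tau)$. Apply (3) at both test functions and use lemma 1. For $N$ large and $\delta$ small, this gives
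$$\big|\Psi(P(t),G)-\Psi(P(t),q)-b\cos(\pi t/\tau)\big|\le Cb(\delta+1/N)\le b/2.$$
So the second difference of $\Psi(P(t),G)-\Psi(P(t),q)$, with step $\tau$, is at most $-2b$ at each $t\in2\tau\mathbb Z\cap[-1/2,1/2]$. Since $\Psi(P(t),G)$ is convex in $t$, the second difference of $\varphi(t)=\Psi(P(t),q)$ is at least $2b$ at these points.

The function $\varphi$ is convex and bounded by $2\delta^2$ on $[-1,1]$. Its second differences over $\tau\mathbb Z\cap[-1/2,1/2]$ are nonnegative and telescope to $O(\tau\delta^2)$. Hence $b/\tau\lesssim\tau\delta^2$, which gives $\bar h\lesssim\delta^2$. □

## 4 An Optimal Approximation Operator

We return to the original variables. The operator below interpolates on long thin boxes. Taking a maximum over directions selects the direction in which the function is flattest, and it does so while keeping the operator isotone and convex.

**Theorem 3.** *(a) There is an $(\varepsilon,\kappa)$-scheme with a fixed set of $O\big(\varepsilon^{-d/2}K^{(d-1)/2}\log(2K)\big)$ nodes.*

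*(b) There is an $(\varepsilon,\kappa)$-scheme that is an averager on a uniform grid with mesh $h\gtrsim\sqrt{\varepsilon/K}$.*

*Both operators map every function in $\mathcal K_\kappa$ to a function that is convex on $Y$. Both are positively homogeneous and commute with the addition of constants.*

*Proof.* Let $\delta=\sqrt\varepsilon$ and $\sigma=K^{-1/2}$. It suffices to achieve error $O(\delta^2)$, since $\varepsilon$ can then be divided by a constant. Let $a(d)>0$ be small. The constants in steps 3 to 5 do not depend on $a$.

*Step 1: The nodes.*

Call a box *thin* if it is congruent to $[0,a\delta]\times[0,a\delta\sigma]^{d-1}$. By discretizing positions and orientations, we find $O(\sigma^{-C})$ boxes of half these dimensions in the torus $\mathbb R^d/\delta\mathbb Z^d$ such that every thin box contains one of them. Each fills a fraction of order $\sigma^{d-1}$ of the torus.

By a union bound, $O(\sigma^{-(d-1)}\log(2/\sigma))$ random points meet all of them with positive probability. This is the usual construction of a net (Haussler and Welzl 1987). Extend these points periodically, restrict to $X$, and add the origin and the vertices of $X$. The number of nodes is as stated in (a).

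*Step 2: The operator.*

Let $\mathcal E$ be a finite $\sigma$-net of the unit sphere, and complete each $e\in\mathcal E$ to an orthonormal basis. For $y\in[-3/2,3/2]^d$, consider the $2^d$ thin boxes aligned with this basis that have vertex $y$ and long side parallel to $e$. Choose a node in each. There is one node in every orthant around $y$, so $y$ is a convex combination of them. Let $Q_ef(y)$ be the same combination of the values of $f$, with Borel weights chosen independently of $f$.

Let $k$ be the probability density proportional to $\exp(-\sqrt{1+|y/\delta|^2})$. It satisfies
$$\delta^2|\partial_e^2k|\le k,\qquad k(y+y')\le\exp(|y'|/\delta)\,k(y).\tag{12}$$
Hence $k_e=k-\tfrac12\delta^2\partial_e^2k$ is an even probability density between $k/2$ and $3k/2$. Let $\tilde k_e$ be its normalized restriction to $|y|\le1/4$. Let $\phi$ be a smooth even probability density supported in $|y|\le\delta$, with $\int\|D^2\phi\|\lesssim\delta^{-2}$.

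Writing $\mathbf e_l$ for the coordinate vectors, define
$$Uf=\max_{e\in\mathcal E}\ \tilde k_e*Q_ef,\qquad Vf(x)=\frac1{2d^2}\sum_{i,l=1}^d\sum_\pm(\phi*Uf)(x\pm\delta x_i\mathbf e_l).$$
Let $\Lambda(f)$ be the average of $f$ over the vertices of $X$, minus $f(0)$. For $x\in Y$, set
$$Af(x)=(1-\delta^2)Vf(x)+\delta^2\Big(f(0)+\frac{|x|^2}{d}\Lambda(f)\Big).\tag{13}$$
For $x\notin Y$, use the value at the nearest point of $Y$.

Only averages and maxima occur in this definition. So $A$ is isotone, convex and positively homogeneous, and it commutes with the addition of constants. Also, $Af$ is continuous and $\min f\le Af\le\max f$. Thus $A$ is admissible.

Each average in $V$ is centered at its evaluation point and has second moment $O(\delta^2)$. By Taylor's theorem, $|Af-f|\lesssim\delta^2$ on $Y$ whenever $\|f\|_{C^2}\le1/2$. It remains to prove that $Af$ is convex on $Y$ for $f\in\mathcal K_\kappa$.

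*Step 3: Normalization.*

Formula (13) makes sense for every continuous $f$. Adding an affine function to $f$ adds an affine function to $Af$ on $Y$. After subtracting a supporting affine function at the origin, we have $0\le f\le2^d\Lambda(f)$. If $\Lambda(f)=0$ there is nothing to prove, so by homogeneity we take $\Lambda(f)=1$.

Then $f$ is $O(1)$-Lipschitz on $X'=[-7/4,7/4]^d$, which contains all nodes used by $V$. For the analysis of $V$, extend $f$ from $X'$ to an $O(1)$-Lipschitz convex function on $\mathbb R^d$. Its Hessian is a positive semidefinite matrix of measures. Put
$$W=k*D^2f,\qquad\Theta=\lambda_{\min}(W)+\delta^2\operatorname{tr}W,$$
and write $W_{ee}=e^\top We$.

We work within $O(\delta)$ of $Y$, and $\mathcal N$ denotes any term of size $O(\exp(-c/\delta))$. By (12), moving a distance $O(\delta)$ changes $W$ by at most a constant factor in the order of quadratic forms. The same therefore holds for $\Theta$. Since (1) holds in $X'$ and $\sigma^2=\max\{1/\kappa,\delta^2\}$,
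$$\sigma^2\operatorname{tr}W\lesssim\Theta+\mathcal N.\tag{14}$$

*Step 4: The maximum selects a flat direction.*

Let $g$ be convex near the closed unit ball, and let $\ell$ support $g$ at the origin. Then
$$\sup_{|y|\le1/2}(g-\ell)\lesssim\int_{|y|=1}(g-\ell)\lesssim\int_{|y|\le1}\Delta g.$$
The first inequality is the Poisson bound for a nonnegative subharmonic function. For the second, the spherical mean of $g-\ell$ is convex in the radius and vanishes at zero. Its value at one is thus at most its derivative there, which is a constant multiple of $\int\Delta g$.

Let $E$ be the ellipsoid centered at the origin with semi-axis $2\sqrt d\,a\delta$ along $e$ and semi-axes $2\sqrt d\,a\delta\sigma$ across it. Since $Q_e$ reproduces affine functions, an affine change of variables gives
$$0\le Q_ef(y)-f(y)\lesssim\frac{a^2\delta^2}{|E|}\int_{y+E}(\partial_e^2f+\sigma^2\Delta f).$$
Convolving and using (12), we get
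$$-\mathcal N\le\tilde k_e*Q_ef-k_e*f\le Ca^2\delta^2(W_{ee}+\sigma^2\operatorname{tr}W)+\mathcal N.\tag{15}$$

Let $U_0=\max_{e\in\mathcal E}k_e*f$, and note that $k_e*f=k*f-\tfrac12\delta^2W_{ee}$. If $Ca^2\le1/2$, then the direction that minimizes $W_{ee}$ maximizes both $k_e*f$ and the upper bound for $\tilde k_e*Q_ef$ in (15). Since $\mathcal E$ is a $\sigma$-net,
$$\min_{e\in\mathcal E}W_{ee}\le2\lambda_{\min}(W)+2\sigma^2\operatorname{tr}W.$$
Combining these facts with (14) yields
$$|Uf-U_0|\lesssim a^2\delta^2\Theta+\mathcal N.\tag{16}$$

*Step 5: $Af$ is convex.*

The function $U_0-\tfrac12k*f=\max_e(k_e-k/2)*f$ is convex, because each kernel $k_e-k/2$ is nonnegative. Hence $D^2U_0\ge W/2$. By (16), for $x\in Y$ and $|x'-x|\le\delta$,
$$D^2(\phi*Uf)(x')\ge cW(x)-\big(Ca^2\Theta(x)+\mathcal N\big)I.$$

Let $u$ be a unit vector. The derivative $\partial_u^2Vf(x)$ is an average of such Hessians, evaluated on the vectors $u\pm\delta u_i\mathbf e_l$. The average of the form $W(x)$ on these vectors is
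$$W_{uu}+\delta^2\operatorname{tr}W/d^2\ge\Theta/d^2.$$
For small $a$, it follows that
$$\partial_u^2Vf(x)\ge(c/d^2-4Ca^2)\Theta(x)-\mathcal N\ge-\mathcal N.$$
The last term of (13) has Hessian $2\delta^2I/d$, which dominates $\mathcal N$. This proves (a).

*Step 6: Uniform grids.*

Choose $h\in[a\delta\sigma/2,\,a\delta\sigma]$ with $2/h$ an integer. Replace every $Q_e$ by multilinear interpolation $Q$ on $h\mathbb Z^d$, and every $k_e$ by $k$. The maximum disappears, and (13) becomes an averager.

For convex $f$, the estimate in step 4 bounds $Qf-f$ by $Ch^2$ times the mean of $\Delta f$ on a ball of radius $O(h)$. With (14), this again gives (16). Step 5 is unchanged, which proves (b). □

## 5 Fitted Value Function Iteration

Let $Tv(x)=\max_{a\in\Gamma(x)}H(x,a,v)$ be the Bellman operator of a convex program in the sense of Ren and Stachurski (2020), with order bounds $\pm1$. Under their assumptions, $T:\mathcal C\to\mathcal C$ is isotone and convex, $T1\le1-\gamma$ for some *margin* $\gamma>0$, and the value function $v^*$ is the unique fixed point of $T$.

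For admissible $A$, Batista (2021, Theorem 3) shows that $\hat T=A\circ T$ is geometrically stable. That is, its iterates converge uniformly, at a geometric rate, to a unique fixed point $\hat v$.

We say that the program *stays in $Y$* if $Tv$ depends only on the restriction of $v$ to $Y$. In that case, $v\le v'$ on $Y$ implies $Tv\le Tv'$, as one sees by composing with the projection onto $Y$.

The next lemma is a version of a classical argument of Krasnosel'skii (1964).

**Lemma 4.** *Let $A:\mathcal C\to\mathcal C$ be isotone. Suppose that $A((1-\theta)f+\theta c)=(1-\theta)Af+\theta c$ for all $\theta\in[0,1]$ and constants $c\in[-1,1]$. Then $\hat T$ is geometrically stable. If the program stays in $Y$, then*
$$\sup_Y|\hat v-v^*|\le\frac2\gamma\sup_Y|Av^*-v^*|.$$

*Proof.* If $v\le(1-\theta)v'+\theta$, then
$$\hat Tv\le(1-\theta)\hat Tv'+\theta(1-\gamma).\tag{17}$$
Since $\hat Tv'\ge-1$, the right side is at most $(1-\theta')\hat Tv'+\theta'$ with $\theta'=(1-\gamma/2)\theta$. Starting from $\theta=1$ gives $|\hat T^nv-\hat T^nv'|\le2(1-\gamma/2)^n$. The monotone sequences $\hat T^n(\pm1)$ therefore have a common uniform limit, which is a fixed point by isotonicity. This proves stability.

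Let $\beta=\sup_Y|Av^*-v^*|$, and take the least $\theta\in[0,1]$ with $\hat v\le(1-\theta)v^*+\theta$ on $Y$. By (17),
$$\hat v\le(1-\theta)v^*+\theta+\beta-\theta\gamma\quad\text{on }Y.$$
Minimality forces $\theta\gamma\le\beta$, so $\hat v-v^*\le2\beta/\gamma$ on $Y$. For the other direction, exchange $\hat v$ and $v^*$ and use $v^*\le\hat Tv^*+\beta$ on $Y$. □

Let $\mathcal P_\kappa$ be the convex programs with margin $1/4$ that stay in $Y$ and satisfy two further conditions: $T$ maps functions that are convex on $Y$ into $\mathcal K_\kappa$, and $v^*\in\mathcal K_\kappa$ with $\|v^*\|_{C^2}\le1/2$.

**Theorem 4.** *Consider the admissible operators for which $\hat v$ is convex on $Y$ and within $\varepsilon$ of $v^*$ on $Y$, for every program in $\mathcal P_\kappa$. For every $\alpha>0$, the least number $m$ of evaluations used by such an operator satisfies*
$$c(d,\alpha)\,\varepsilon^{-d/2}K^{(d-1)/2-\alpha}\le m\le C(d)\,\varepsilon^{-d/2}K^{(d-1)/2}\log(2K).$$

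*Proof.* Let $f\in\mathcal K_\kappa$ with $\|f\|_{C^2}\le1/2$. The program $H(x,a,v)=f(x)$ belongs to $\mathcal P_\kappa$, and it has $v^*=f$ and $\hat v=Af$. The operator is therefore an $(\varepsilon,\kappa)$-scheme, and theorem 1 applies.

Conversely, use theorem 3(a) with accuracy $\varepsilon/8$. The iterates $\hat T^n0$ are convex on $Y$, and hence so is $\hat v$. Lemma 4 bounds the error by $\varepsilon$. □

**Example** (Envelopes). On a uniform grid $\{x_l\}$ of mesh $h$ that contains the vertices of $X$, define
$$E^+f(x)=\max\Big\{\sum_l\beta_lf(x_l):\ \beta_l\ge0,\ \sum_l\beta_l=1,\ \sum_l\beta_lx_l=x\Big\}.$$
The operator $E^+$ is admissible, and its output is concave. For concave $f$, the function $E^+f$ lies between the multilinear interpolant and $f$, so its error is $O(h^2\|f\|_{C^2})$. This gives the last row of table 1. The argument for (4), with $-|\cdot-x|^2$ replaced by node data, is not needed here: the rate is optimal simply because adding a bump of height $ch^2$ inside a grid cell to a strongly concave quadratic changes neither its concavity nor its node values.

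Replacing the maximum by a minimum gives an operator $E^-$ that is isotone, preserves convexity, and is second-order accurate on convex functions. It is concave as an operator, so Batista's maximization theorem does not cover it. It is nevertheless stable by lemma 4.

**Remark.** *The operator $E^-$ shows that the factor $K^{(d-1)/2}$ is the cost of requiring $A$ to be convex, which is what guarantees that the fitted Bellman operator is again convex. With constant order bounds, stability alone does not impose this cost.*

## 6 Conclusion

With $d\ge2$ state variables, no operator covered by the maximization case of Batista's theorem can both preserve the convexity of all smooth functions and be second-order accurate. On an interior cube, the best order is $2d/(2d-1)$ with free nodes and 1 on uniform grids. For two state variables, error $\varepsilon$ takes about $\varepsilon^{-3/2}$ and $\varepsilon^{-2}$ evaluations respectively, compared with $\varepsilon^{-1}$ without the shape requirement.

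Our bounds for free nodes differ by a factor $K^{o(1)}$. They count function evaluations rather than arithmetic operations. The constructions also sample outside the region where accuracy is required, and we have not determined the optimal rate up to the boundary.
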